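# CRYSTALLIZATION OF THE DIRICHLET PROCESS POSTERIOR IN NORMAL AND POISSON MIXTURES ON AN INTERVAL

Claude

*Autonomous unpublished manuscript*

Dirichlet process mixtures are widely used to estimate mixing distributions, but for a nondiscrete truth little is known about the posterior beyond upper bounds on its contraction rate. We find its large-sample form for normal location mixtures with known variance and for Poisson mixtures. The parameter space is a compact interval, the precision $c$ is fixed and the base density is of beta type. The true mixing distribution has an absolutely continuous part and, in the Poisson case, power-law mass near the right endpoint. The posterior is close in total variation to a product: about $\log n/\log\log n$ generalized moments are Gaussian, and the remaining canonical moments have a law comparable to the prior. This yields a Bernstein–von Mises theorem for every square integrable linear functional of the mixture density, and the exact Hellinger contraction rate with its constant. If the truth has a density that is continuous and positive inside the interval, a posterior draw crystallizes. Nearly all of its mass lies on about $\log n/(2\log\log n)$ locally equally spaced atoms, and the number of clusters is $c\log n+(1+o_P(1))\log n/(2\log\log n)$.

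**1. Introduction.** Mixture models describe a population through the distribution of an unobserved parameter, and they underlie much of empirical Bayes analysis, random effects modeling and clustering. The usual Bayesian treatment gives the mixing distribution a Dirichlet process (DP) prior [2, 8, 14]. Many algorithms are available to sample the resulting posterior. Much less is known about what the samples look like when data are plentiful.

Let $X_1,\ldots,X_n$ be i.i.d. with density

$$p(x)=\int_\Theta p(x|\theta)\,F(d\theta),\tag{1}$$

where the sampling density $p(x|\theta)$ is known. The Bayesian model replaces $F$ by a random $G\sim\mathscr D(c,f_0)$, a DP with precision $c$ and base density $f_0$. We write $p_G$ for its mixture density. Tokdar, Martin and Ghosh [25] used this model as a benchmark for Newton's recursive estimate. In their normal and Poisson examples the true mixing density was smooth on a compact interval, yet its Monte Carlo Bayes estimates were spiky. They attributed this to the mixing distribution varying across clusterings far more than the mixture density does. Their observation raises the question of what the posterior is when $F$ is not discrete.

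Existing theory gives mostly upper bounds. For normal mixtures, Ghosal and van der Vaart [10] showed that $p_G$ contracts at the rate $n^{-1/2}$ up to a power of $\log n$, and Nguyen [18] obtained logarithmic Wasserstein rates for $G$. Finer results on atoms and clusters concern a finitely supported $F$, as in Miller and Harrison [16] and Ascolani [3], or the single most probable partition [20]. The general Bernstein–von Mises theory of [6] needs a change of variables in the prior that is hard to carry out for a DP mixture, and the theorem of [9] concerns a finite-dimensional parameter of the sampling density.

In this paper we describe the whole posterior. We treat normal mixtures with known variance and Poisson mixtures, with compact $\Theta$, fixed $c$ and a base density of beta type. We require $F$ to have an absolutely continuous part, with an endpoint condition in the Poisson case. For certain integers $m_n\sim\log n/(2\log\log n)$, the data determine about $2m_n$ generalized moments of $G$. These have a Gaussian posterior, and beyond them the prior starts afresh, up to a bounded change of measure.

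The consequences for $G$ and for $p_G$ are quite different. Suppose that $F$ has a continuous positive density $f$ in the interior of $\Theta=[-1,1]$. The atoms of $G$ are independent under the prior. Under the posterior, those that carry the mass form a local lattice with spacing $\pi\sqrt{1-\theta^2}/m_n$, and each has mass $f(\theta)$ times this spacing. These are the spacings and weights of Gaussian quadrature, and to first order they do not depend on $c$ or $f_0$. The mixture density, by contrast, behaves as in a regular model of dimension $2m_n$. Credible intervals for its square integrable linear functionals are asymptotically exact, and its squared Hellinger error is $(1+o_P(1))m_n/n$.

Moment matching is a familiar tool for mixtures [10, 27]. Here we also need the law of the DP given its moments, and we obtain it from the matrix model of Killip and Nenciu [13]. The closest earlier result is that of Nakano, Trinh and Trinh [17], who identified DPs with three special families of base measures as spectral measures of high-temperature beta ensembles. To reach other base measures we add a potential, an idea used for the Toda chain in [11, 23].

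Section 2 derives the limiting form of the posterior. Section 3 studies the atoms and clusters, and Section 4 the mixture density. Section 5 contains concluding remarks. An expansion of the sampling density is proved in the Appendix.

**2. Limiting form of the posterior.** After an affine change of parameter, $\Theta=[-1,1]$. We use the following assumptions:

A1. The precision $c>0$ is fixed, and $f_0(\theta)=(1-\theta)^{a-1}(1+\theta)^{b-1}e^{V_0(\theta)}$ with $a,b>0$ and $V_0$ Lipschitz.

A2. $F$ has a nonzero absolutely continuous part.

A3. Either $p(\cdot|\theta)$ is normal with mean $\theta$ and known variance, or it is Poisson with mean $\lambda_0+\lambda_1\theta$, where $\lambda_0\ge\lambda_1>0$. In the Poisson case, $F([1-\varepsilon,1])\asymp\varepsilon^{\beta_0}$ as $\varepsilon\to0$, for some $\beta_0\ge0$.

A4. $F$ has a density $f$ that is continuous and positive on $(-1,1)$.

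Condition A1 covers uniform, beta and truncated normal base measures. Conditions A1–A3 are in force throughout, while A4 is needed only for Theorems 7 and 8. The Beta–Normal and Gamma–Poisson examples of [25] satisfy all four.

The letters $C$ and $\delta$ denote positive constants, free of $n$, that may change from line to line. For functions of $x$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(p)$. For operators, $\|\cdot\|$ is the operator norm. The matrix perturbation theorems we use can be found in [5].

2.1. *The prior in canonical coordinates.* For a finite measure $M$ on $\Theta$, let $\ell_j^\pm$ be the infimum of $\int g\,dM$ over polynomials $g\ge0$ on $\Theta$ of degree $j$ with leading coefficient $\pm1$. Put

$$\alpha_{j-1}=\frac{\ell_j^+-\ell_j^-}{\ell_j^++\ell_j^-},\qquad j\ge1.\tag{2}$$

These are the canonical moments of $M$ rescaled to $[-1,1]$, or equivalently the Verblunsky coefficients of its symmetric lift to the circle. We recall some facts from [7, 22].

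The sequence lies in $(-1,1)$, except that it terminates with $\pm1$ when $M$ has finite support. Every such sequence occurs, and with the total mass it determines $M$. We call $(\alpha_0,\ldots,\alpha_{j-1})$ the *head* and $T_j=(\alpha_j,\alpha_{j+1},\ldots)$ the *tail*. The mass and the head parametrize the interior of the cone of moments of order at most $j$. The $j$th moment is affine in $\alpha_{j-1}$, with slope

$$\tfrac12(\ell_j^++\ell_j^-)=M(\Theta)\,2^{1-j}\prod_{i<j-1}(1-\alpha_i^2).\tag{3}$$

Let $J$ be the Jacobi matrix of $M$, that is, multiplication by $\theta$ in the basis of orthonormal polynomials. With $\alpha_{-1}=-1$,

$$\begin{aligned}2J_{i+1,i+1}&=(1-\alpha_{2i-1})\alpha_{2i}-(1+\alpha_{2i-1})\alpha_{2i-2},\\4J_{i+1,i+2}^2&=(1-\alpha_{2i-1})(1-\alpha_{2i}^2)(1+\alpha_{2i+1}).\end{aligned}\tag{4}$$

Let $\tilde G$ be the probability measure with coefficient sequence $T_{2s}$. Write $\tilde J$ for its Jacobi matrix and $z$ for its first basis vector. If $J_{[s]}$ is the leading $s\times s$ block of $J$ and $\iota$ is the last basis vector of that block, then (4) gives

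$$J=\begin{pmatrix}J_{[s]}&J_{s,s+1}\,\iota z^\top\\J_{s,s+1}\,z\iota^\top&D\tilde JD-(1-\rho^2)\alpha_{2s-2}\,zz^\top\end{pmatrix},\tag{5}$$

where $\rho=\{(1-\alpha_{2s-1})/2\}^{1/2}$ and $D=I-(1-\rho)zz^\top$. In particular, $J-J_{[s]}\oplus\tilde J$ has rank at most two.

Let $B(x,y)$ be the law with density proportional to $(1-\alpha)^{x-1}(1+\alpha)^{y-1}$. For even $j$, let $Q_j$ be the law of the whole sequence $T_0$ under $\mathscr D(c,f_0)$. For odd $j$, let $Q_j$ be the law of that sequence preceded by an independent $B(c+a+b,c)$ variable. The next lemma says that the DP regenerates after any number of moments.

LEMMA 1. *Under $\mathscr D(c,f_0)$, the head and $T_j$ have a joint density $r_j(\alpha,T)$ with respect to $d\alpha\otimes Q_j$. For each $\kappa>0$, uniformly in $j$, in the tails, and in heads with all $|\alpha_i|\le1-\kappa$,*

$$r_j(\alpha,T)\asymp r_j(\alpha,T')\asymp r_{j-1}((\alpha_0,\ldots,\alpha_{j-2}),T''),$$

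$$|\log r_j(\alpha,T)-\log r_j(\alpha',T)|\le C\sum_{i<j}|\alpha_i-\alpha_i'|^\delta .$$

PROOF. Put $U(\theta)=\int\log|\theta-t|f_0(t)\,dt$ and $V=V_0-2cU$. Since $f_0\in L_q$ for some $q>1$, boundedness of the Hilbert transform gives $V'\in L_q$. Let $G_N$ have $N$ atoms with joint density proportional to

$$\prod_{i<l}|\theta_i-\theta_l|^\beta\prod_i(1-\theta_i)^{a-1}(1+\theta_i)^{b-1}e^{V(\theta_i)},$$

and Dirichlet$(\beta/2,\ldots,\beta/2)$ weights independent of the atoms. If $V$ is replaced by zero, Theorem 2 and Proposition 5.3 of [13] show that $\alpha_{2N-1}=-1$ and that $\alpha_0,\ldots,\alpha_{2N-2}$ are independent, with

$$\alpha_i\sim\begin{cases}B\big(\frac{2N-i-2}4\beta+a,\ \frac{2N-i-2}4\beta+b\big),&i\text{ even},\\[2pt]B\big(\frac{2N-i-3}4\beta+a+b,\ \frac{2N-i-1}4\beta\big),&i\text{ odd}.\end{cases}$$

The atoms are the eigenvalues of $J$. Restoring $V$ therefore multiplies this joint density by a constant times $e^{\operatorname{tr}V(J)}$.

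We claim that $G_N\to\mathscr D(c,f_0)$ in law whenever $N\beta/2\to c$. Relative to i.i.d. sampling from $f_0$, the atoms have density proportional to $e^{N\mathcal E}$, where

$$\mathcal E=\frac\beta{2N}\sum_{i\ne l}\log|\theta_i-\theta_l|-\frac{2c}N\sum_iU(\theta_i).$$

Under i.i.d. sampling, $\mathbb E\,\mathcal E\to-c\int Uf_0$. Bound $\log|t|$ by the conditionally negative definite kernel $\frac12\log(t^2+\varepsilon^2)$, whose potential tends uniformly to $U$ as $\varepsilon\to0$. This gives $\sup\mathcal E\le-c\int Uf_0+o(1)$. By Jensen's inequality, the normalized density is at most $e^{o(N)}$. Hoeffding's inequality then shows that the empirical distribution of the atoms tends to $f_0$. Given the atoms, $G_N$ is a DP with this empirical base measure and precision $N\beta/2$, so the claim follows.

Take $\beta=2c/N$ and $s=\lceil j/2\rceil$. A perturbation of rank two changes the eigenvalue counting function by at most two. Hence

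$$|\operatorname{tr}V(J)-\operatorname{tr}V(J_{[s]})-\operatorname{tr}V(\tilde J)|\le2\int|V'|.$$

Up to a bounded factor, the joint law is thus a product in which $T_{2s}$ follows the same ensemble with $N-s$ atoms. The coefficients are continuous at measures of infinite support, and inequalities between measures survive weak limits. Letting $N\to\infty$, we find that $r_j$ is comparable to the probability density proportional to $e^{\operatorname{tr}V(J_{[s]})}$ times alternating $B(c+a,c+b)$ and $B(c+a+b,c)$ densities. By interlacing, $\operatorname{tr}V(J_{[s]})-\operatorname{tr}V(J_{[s-1]})$ is bounded. This proves the first assertion.

Changing one head coefficient by $t$ changes $J$ by a matrix of rank at most three and norm at most $C|t|$. The counting functions then differ by at most three, and by at most $C|t|$ in $L_1$. By Hölder's inequality, $\operatorname{tr}V(J)$ changes by at most $C|t|^{1-1/q}$. This proves the second assertion for $G_N$. It is an inequality between a law and its translates, so it passes to the limit. Mollifying in $\alpha$ gives a version of $r_j$ for which it holds pointwise. □

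2.2. *The likelihood.* Put $L_\theta=p(\cdot|\theta)/p$. This is an entire $L_2(p)$-valued function, with $\|L_\theta\|\le e^{C(1+|\theta|^2)}$. Hermite polynomials and falling factorials are unbiased for powers of the normal and Poisson means, and in degree $j$ their second moments are at most $C^jj!$. So every polynomial $g$ of degree at most $j$ can be written as

$$g(\theta)=\langle L_\theta,\psi\rangle,\qquad\|\psi\|\le C^{j+1}\sqrt{j!}\,\max_\Theta|g|.\tag{6}$$

Call a sequence $\xi_0,\xi_1,\ldots$ in $\Theta$ *balanced*, with center $\bar\xi$, if $|\sum_{l<j}(\xi_l-\bar\xi)|\le2$ for every $j$. Write $\omega_j(\theta)=\prod_{l<j}(\theta-\xi_l)$. The following lemma is proved in the Appendix.

LEMMA 2. *For each balanced sequence there are an orthonormal basis $(e_j)$ of $L_2(p)$, numbers $\sigma_j>0$ and entire functions $v_j$ with $v_j(\xi_j)=1$, such that*

$$L_\theta=u(\theta)\sum_{j\ge0}\sigma_j\omega_j(\theta)v_j(\theta)e_j,\qquad u(\theta)=e^{\gamma\theta}.$$

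*Here $\gamma$ is a fixed affine function of $\bar\xi$. Uniformly over balanced sequences, the $v_j$ are locally bounded and tend to $1$ locally uniformly, and*

$$\sigma_{j+1}\le C(1+j)^{-1/6}\sigma_j,\qquad\log\sigma_j=-\tfrac12\log j!+O(j+1).$$

*If the first $j$ terms of two balanced sequences can be matched with bounded total displacement, their values of $\sigma_j$ are comparable.*

We now choose the sequence. By Rakhmanov's lemma ([22], Section 4.3), a measure with $\limsup|\alpha_j|=1$ is singular. So A2 gives $\sup_j|\alpha_j(F)|<1$, and the off-diagonal Jacobi entries of $F$ are bounded below. Let $P_m$ be the orthonormal polynomials of $F$, and let $\Lambda_m$ be the leading coefficient of $P_m^2$. Then $1\le\Lambda_{m+1}/\Lambda_m\le C$.

Let $\bar\xi$ be the mean of the $2m$ zeros of $P_m^2$. Order these zeros greedily to keep the centered partial sums in $[-2,2]$, and put $\xi_l=\bar\xi$ for $l\ge2m$. This sequence is balanced, and $\Lambda_m\omega_{2m}=P_m^2$. Set $\tau_i=\sqrt n\,\sigma_i/\Lambda_m$, and let $m=m_n$ be the largest integer for which $\tau_{2m}\ge1$. Since the zeros of $P_m$ and $P_{m+1}$ interlace, Lemma 2 gives

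$$\tau_{2m}\ge1,\qquad\tau_{2m+2}\le C,\qquad\frac{\tau_{i+1}}{\tau_i}\le\frac C{(1+i)^{1/6}},\qquad m_n\sim\frac{\log n}{2\log\log n}.\tag{7}$$

It is convenient to free the total mass. Let $\Gamma=SG$, with $S\sim\text{Gamma}(c,1)$ independent of $G$, so that $\Gamma$ is a gamma process. Put $\Delta=p_\Gamma/p-1$ and

$$\ell(\Gamma)=\sum_{l=1}^n\log\{1+\Delta(X_l)\}-n\langle\Delta,1\rangle.$$

Weighting the prior by $e^\ell$ gives $G$ its usual posterior and makes $S$ an independent $\text{Gamma}(n+c,n+1)$ variable. We call this joint law the posterior. Note that $\ell$ is concave in $\Gamma$ and that $\ell(F)=0$.

Write $M=u\Gamma$ and $M^*=uF$. From now on, heads and tails are those of $M$. Define

$$\nu_i=\Lambda_m\int\omega_i\,d(M-M^*),\qquad y_i=\Lambda_m\int\omega_iv_i\,d(M-M^*),$$

so that $\sqrt n\,\Delta=\sum_i\tau_iy_ie_i$. Finally, let $Z_i=n^{-1/2}\sum_l\{e_i(X_l)-\langle e_i,1\rangle\}$, and let $\mathcal B_n$ be the convex set of finite measures $\Gamma$ with $n\|\Delta\|^2\le\log^3n$.

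LEMMA 3. *There are sets $\mathcal X_n$ such that, uniformly over $\mathcal B_n$, $|\Delta|\le e^{-\delta m}$ on $\mathcal X_n$ and $\int_{\mathcal X_n^c}(1+\Delta^2)p=o(n^{-2})$. Moreover, uniformly over $\mathcal B_n$,*

$$\ell(\Gamma)=\sum_i\big(\tau_iy_iZ_i-\tfrac12\tau_i^2y_i^2\big)+o_P(1).\tag{8}$$

PROOF. Take $\mathcal X_n=\{|x|\le(\log n)^{2/3}\}$ in the normal case and $\mathcal X_n=\{x\le10m\}$ in the Poisson case. On $\mathcal B_n$ the mass of $\Gamma$ tends to one, so $|\Delta(x)|\le Ce^{C|x|}$. This gives the bound off $\mathcal X_n$.

Consider the ellipse with foci $\pm1$ whose semiaxes sum to $\varrho>1$. On it, $|L_\theta(x)|\le e^{C(1+|x|)}$ in the normal case. In the Poisson case A3 gives $|L_\theta(x)|\le C(1+x)^{\beta_0}\{1+(\varrho-1)^2\}^x$. For a fixed $\varrho$ close to one, both bounds are at most $C\varrho^{m/2}$ on $\mathcal X_n$. By Bernstein's approximation theorem, $\theta\mapsto L_\theta(x)$ is then within $C\varrho^{-m/2}$ on $\Theta$ of a polynomial $g$ of degree $m$ and size $n^{o(1)}$. By (6), $|\int g\,d(\Gamma-F)|\le n^{1/4+o(1)}\|\Delta\|\le n^{-1/5}$. This gives the bound on $\mathcal X_n$.

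With probability tending to one, every observation lies in $\mathcal X_n$. By Taylor's formula, it remains to show that $\sum_l\Delta(X_l)^2-n\|\Delta\|^2\to0$ uniformly. We have $|\langle\Delta,e_i\rangle|\le C2^i\sigma_i$. Partition the range of the coefficients with $i\le\log n$ into cubes of side $n^{-3}$. This gives $e^{O(\log^2n)}$ members of $\mathcal B_n$ such that every $\Delta$ is pointwise within

$$n^{-3}\sum_{i\le\log n}|e_i|+C\sum_{i>\log n}2^i\sigma_i|e_i|$$

of one of them. This envelope has norm at most $n^{-2}$ and is negligible. For each of the chosen members, Bernstein's inequality for $\Delta^21_{\mathcal X_n}$ bounds the probability of a fixed deviation by $2\exp(-e^{\delta m})$. A union bound completes the proof. □

2.3. *A change of variables.* The prior is simple in the moments $\nu_i$, while the likelihood is simple in the $y_i$. To connect the two, put

$$|x|_j=\sum_{i\le j}4^{j-i}|x_i|,\qquad\mathcal U_j=\{|\nu|_j\le\eta\},\qquad2m-10\le j\le2m+1,$$

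where $\eta$ is a small constant. We regard $\mathcal U_j$ both as a subset of $\mathbb R^{j+1}$ and as a set of measures.

The coefficient of $\omega_l$ in the Newton expansion of $g$ is $(2\pi\mathrm i)^{-1}\oint g/\omega_{l+1}$. On the circle $|\theta|=3$ we have $\Lambda_m|\omega_{l+1}|\ge\delta4^{l-j}|P_m|^2$ for $l\le j$. Hence, for polynomials $g$ of degree at most $j$,

$$\Big|\int g\,d(M-M')\Big|\le C|\nu-\nu'|_j\max_{|\theta|=3}|g/P_m^2|.\tag{9}$$

On the same circle, $\delta\le|P_l/P_{l+1}|\le1/2$. A polynomial $g\ge0$ on $\Theta$ of degree at most $i$ has the form $g_1^2+(1-\theta^2)g_2^2$, with both terms of degree at most $i+1$. The polynomials $g_1$ and $(1-\theta^2)g_2$ have squared $L_2(F)$ norms at most $\int g\,dF$. Expanding them in the $P_l$ and using (9), we get

$$\Big|\int g\,d(M-M')\Big|\le C2^{i-j}|\nu-\nu'|_j\int g\,dM^*,\qquad g\ge0,\quad\deg g\le i\le j.\tag{10}$$

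LEMMA 4. *For small $\eta$ and large $n$, the following hold uniformly in $j$ and in the tail $T=T_j$, which may terminate.*

(a) *Each $\nu\in\mathcal U_j$ and each $T$ determine a measure $M$. For two such measures and $l>j$,*

$$|\nu_l|\le C^{l-j},\qquad|\nu_l-\nu_l'|\le C^{l-j}\big(|\nu-\nu'|_j+\|J-J'\|\big),$$

*and the same holds for $y_l$. Here $J$ and $J'$ may be written in any orthonormal bases that begin with the first $\lceil j/2\rceil$ orthonormal polynomials, and may carry extra direct summands of norm at most one. If the tails agree, the Jacobi matrices satisfy $\|J-J'\|\le C|\nu-\nu'|_j$.*

(b) *On $\mathcal U_j$,*

$$|y-y'|_j\ge\delta|\nu-\nu'|_j-o(1)\|J-J'\|,\qquad|y|_i\ge\delta|\nu|_i-o(1)\quad(i=j,j+1).$$

*For fixed $T$, the map $\nu\mapsto(y_0,\ldots,y_j)$ is injective, has Jacobian $1+o(1)$, and covers $\{|y|_j\le\delta\}$.*

(c) *On $\mathcal U_j$ the prior has a density $\lambda_j(\nu,T)$ with respect to $d\nu\otimes Q_j$. All these densities are comparable to one number $\lambda\ge e^{-Cm^2}$, and $\lambda_j(\nu,T)/\lambda_j(0,T)\to1$ as $n\to\infty$ and $|\nu|_j\to0$.*

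PROOF. (a) Inequality (10) applies to the linear functional on polynomials defined by any $\nu$. For $\nu\in\mathcal U_j$, this functional is within a factor of two of $M^*$ on nonnegative polynomials. It is therefore an interior point of the moment cone. Since $u\asymp1$, (2) and (10) show that the head stays in a fixed interval $[-1+\kappa,1-\kappa]$, and that

$$|M(\Theta)-M'(\Theta)|\le C2^{-j}|\nu-\nu'|_j,\qquad|\alpha_i-\alpha_i'|\le C2^{i-j}|\nu-\nu'|_j\quad(i<j).\tag{11}$$

With (4), this gives the last claim of (a).

Let $d=\lceil j/2\rceil-1$, and divide to get $\Lambda_m\omega_l=P_d^2g+g_0$ with $\deg g_0<2d$. By Cauchy's formula on $|\theta|=4$, the $i$th coefficient of $g$ is at most $C^{l-j}4^{-i}$. So $|g_0/P_m^2|\le C^{l-j}$ on $|\theta|=3$, and (9) handles $g_0$.

Next, $\int P_d^2g\,dM=x^\top g(J)x$, where $x$ lists the coefficients of $P_d$ in the orthonormal polynomials of $M$. This vector is the last row of the Cholesky factor of $(\int P_iP_{i'}\,dM)_{i,i'\le d}$. That matrix has eigenvalues bounded above and below, and by (9) it is Lipschitz in $\nu$ in the Hilbert–Schmidt norm. The same is then true of its Cholesky factor, with constants free of the dimension. Since $\|g(J)-g(J')\|\le C^{l-j}\|J-J'\|$, the bound on $\nu_l-\nu_l'$ follows. Taking $M'=M^*$ bounds $\nu_l$.

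The Newton expansion of $v_i$ gives

$$y_i=\nu_i+\sum_{l>i}H_{il}\nu_l,\qquad|H_{il}|\le\varepsilon_i(R)R^{i-l}.\tag{12}$$

Here $R$ is arbitrary, and by Lemma 2 the numbers $\varepsilon_i(R)$ are bounded and tend to zero as $i\to\infty$, uniformly in $n$. Taking $R$ large gives the bounds for $y_l$.

(b) Let $H^{(j)}=(H_{il})_{i,l\le j}$, a strictly upper triangular matrix. Its rows beyond a fixed index form an operator of $|\cdot|_j$-norm at most $1/2$. The remaining rows are fixed in number and form an operator of bounded norm. So $I+H^{(j)}$ has determinant one and a uniformly bounded inverse.

The remainder in (12) is $\sum_{l>j}H_{\cdot l}\nu_l$, where $|H_{\cdot l}|_j=o(1)R^{j-l}$. By (a), it has size $o(1)$, and its increments are at most $o(1)(|\nu-\nu'|_j+\|J-J'\|)$. The size bound also holds when (12) is cut at $j+1$. This proves the inequalities and injectivity, and the contraction principle gives the covering claim. For fixed $T$, the derivative of the remainder is a sum of rank-one operators whose norms add up to $o(1)$. Hence the Jacobian is $1+o(1)$.

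(c) A comparison of Laplace functionals shows that the law of $u\Gamma$ has density proportional to $\exp\int(1-1/u)\,dM$ relative to the gamma process, with normalizing constant $\asymp1$; see [26]. By (10) and polynomial approximation, this factor is asymptotically constant on $\mathcal U_j$.

The map from the mass and head to $\nu$ is triangular. Its diagonal consists of $\Lambda_m$ and of $\Lambda_m$ times the slopes (3). These entries are at most $C^m$. For indices within a bounded distance of $2m$ they are $\asymp1$, because $\Lambda_m\ell_{2m}^+(F)=1$. By (11), the logarithm of their product is Lipschitz in $\nu$. Lemma 1 and (11) now give (c). □

2.4. *The posterior.* By (7), every sequence of sample sizes has a subsequence on which, for some $k\in\{2m-1,2m,2m+1\}$,

$$\tau_k\to\infty,\qquad\tau_{k+1}=O(1).\tag{13}$$

Statements of convergence in probability need only be proved along such subsequences. Put

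$$w_i=\tau_iy_i-Z_i=\sqrt n\,\langle\Delta,e_i\rangle-Z_i,\qquad0\le i\le k,$$

and let $\mathcal W$ be the set where $|w_i|\le\tau_k^{1/2}2^{k-i}$ for all $i$ and $\sum w_i^2\le\log^2n$. Its standard normal probability tends to one.

THEOREM 5. *Assume* A1–A3, *let $n\to\infty$ subject to* (13), *and fix $\varepsilon>0$. There are a constant $C$ and data events of probability eventually at least $1-\varepsilon$ on which the following hold uniformly. The posterior law of $(w,T_k)$ is within $o(1)$ in total variation of*

$$N(0,I_{k+1})\otimes\tilde Q,\qquad C^{-1}\le d\tilde Q/dQ_k\le C,$$

*where $\tilde Q$ depends on the data. With posterior probability tending to one, $\Gamma\in\mathcal B_n$, $|\nu|_k=o(1)$, $\sum_{i>k}\tau_i^2y_i^2\le C$, and $M$ is the unique member of $\mathcal U_k$ with coordinates $(w,T_k)$.*

PROOF. Restrict to data for which the error in (8) is $o(1)$, $\sum_{i\le\log n}Z_i^2\le\log^2n$, and $|Z_i|\le\zeta2^{|i-k|}$ for all $i$. Since $\mathbb EZ_i^2\le1$, this has probability at least $1-2\zeta^{-2}-o(1)$. Fix $\zeta$ large. We compare integrals of $e^\ell$ against the prior with

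$$\mathcal N=\lambda\exp\Big(\tfrac12\sum_{i\le k}Z_i^2\Big)\prod_{i\le k}\frac{\sqrt{2\pi}}{\tau_i}\ \ge\ e^{-C\log^2n}.$$

When $n\|\Delta\|^2=\log^3n$, (8) and the Cauchy–Schwarz inequality give $\ell\le-\frac14\log^3n$, the linear terms with $i>\log n$ being negligible. By concavity, the same bound holds outside $\mathcal B_n$. That region contributes $o(\mathcal N)$.

Let $j_0=2m-10$. On $\mathcal B_n$, (7) gives $|y|_{j_0}\le Cm^{-5/3}\log^{3/2}n\to0$. By Lemma 4(b), $\mathcal B_n$ then misses the set $\{|\nu|_{j_0}=\eta\}$. It is convex and contains $F$, so $\mathcal B_n\subset\mathcal U_{j_0}$. On $\mathcal B_n$ we have

$$\ell=\tfrac12\sum_{i\le k}(Z_i^2-w_i^2)+\Psi+o(1),\qquad\Psi=\sum_{i>k}\big(\tau_iy_iZ_i-\tfrac12\tau_i^2y_i^2\big).$$

By Lemma 4(a), (7) and (13), both $\Psi$ and $\sum_{i>k}\tau_i^2y_i^2$ are bounded on $\mathcal U_{j_0}$. On $\mathcal U_k$, $\Psi$ is also Lipschitz in $\nu$ for a fixed tail.

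Suppose $j_0\le j<k$. On $\mathcal U_j\setminus\mathcal U_{j+1}$, Lemma 4(b) gives $|y|_{j+1}\ge\delta$, whereas $|(Z_i/\tau_i)|_{j+1}\to0$. Since $\tau_i\ge\delta16^{j+1-i}\tau_{j+1}$, some $i\le j+1$ has $|w_i|\ge\delta2^{j+1-i}\tau_{j+1}$. Fix $T_j$ and integrate over $(y_0,\ldots,y_j)$, using Lemma 4(b) and (c). If $i\le j$ we gain a Gaussian tail probability, and if $i=j+1$ we gain the factor $e^{-w_{j+1}^2/2}$. The part of $\mathcal B_n$ in this region therefore contributes at most

$$C\mathcal N\,\tau_{j+1}^{11}\exp(-\delta\tau_{j+1}^2)=o(\mathcal N).$$

In the same way, the part of $\mathcal B_n\cap\mathcal U_k$ with $w\notin\mathcal W$ contributes $o(\mathcal N)$.

If $w\in\mathcal W$, then $|y|_k=o(1)$. For every tail, Lemma 4(b) gives a unique corresponding $\nu\in\mathcal U_k$. It satisfies $|\nu|_k=o(1)$, and the resulting $\Gamma$ lies in $\mathcal B_n$. On this set the unnormalized posterior density of $(w,T)$, relative to $N(0,I_{k+1})\otimes Q_k$, is

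$$(1+o(1))\,\mathcal N\,\lambda^{-1}\lambda_k(0,T)\,e^{\Psi(0,T)}.$$

The factor after $\mathcal N$ is free of $w$ and is bounded above and below. This proves the theorem. □

**3. Crystallization of the mixing distribution.** From here on, probabilities in the theorems refer to the joint law of the data and a posterior draw. By Theorem 5, we may fix $w\in\mathcal W$ and let the tail have law $Q_k$, provided our bounds are uniform in $w$.

Let $s=\lceil k/2\rceil$, so that $s\in\{m,m+1\}$. Then $T_{2s}$ is the coefficient sequence of $\tilde G=\sum_iq_i\delta_{t_i}\sim\mathscr D(c,f_0)$, which is independent of $\alpha_k$ when $k$ is odd. In the stick-breaking representation [21], the $t_i$ are i.i.d. from $f_0$ and independent of the weights. If $R_i=\sum_{l>i}q_l$, then $-\log R_i$ is a random walk with exponential steps of mean $1/c$. We write (5) in the eigenbasis of $\tilde J$, so that $\tilde J=\operatorname{diag}(t_i)$ and $z=(\sqrt{q_i})$.

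The plan is to add the atoms of $\tilde G$ one at a time. Truncate $z$ after $i$ coordinates and normalize it. Keep $w$ fixed, and also $\alpha_k$ if $k$ is odd, and recover the mass and head from Lemma 4(b). Formula (5) then gives an operator $J^{(i)}$. It is the direct sum of a block of size $s+i$ and $\operatorname{diag}(t_{i+1},t_{i+2},\ldots)$.

For two such operators, Lemma 4(b) gives $|\nu-\nu'|_k\le o(1)\|J-J'\|$. By (5) and (11), $\|J-J'\|\le C(|\nu-\nu'|_k+\|z-z'\|)$. Therefore

$$\|J^{(l)}-J^{(i)}\|\le C\sqrt{R_i},\qquad i\le l\le\infty,\tag{14}$$

where $J^{(\infty)}=J$.

Let $\Sigma_i$ be the spectrum of the finite block of $J^{(i)}$. It is independent of $t_{i+1}$, and $f_0$ gives mass at most $C|I|^\delta$ to any interval $I$. Put $d_i=(m+i)^{-C_0}$ with $C_0$ large. With probability tending to one,

$$\operatorname{dist}(t_{i+1},\Sigma_i)\ge d_i\quad\text{and}\quad|\log R_i+i/c|\le i^{2/3}\qquad\text{for all }i\ge\log m.$$

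Take any $r\ge C_1\log m$, with $C_1$ large. At step $i+1$ the eigenvalue $t_{i+1}$ joins the finite block. By Weyl's inequality and (14), every eigenvalue of the block then moves by at most $C\sqrt{R_i}$. So for $l>r$, all but $s+r$ points of $\Sigma_l$ lie in the intervals

$$O_i=(t_{i+1}-d_i/2,\ t_{i+1}+d_i/2),\qquad r\le i<l.$$

The interval $O_i$ is at distance at least $d_i/2$ from $\Sigma_i$. By the Davis–Kahan theorem, $\|1_{O_i}(J^{(l)})x\|\le C\sqrt{R_i}/d_i$ for each of the first $s$ basis vectors $x$. Square and sum over $i\ge r$. Then let $l\to\infty$ along a subsequence on which the $s+r$ exceptional points converge. We obtain a set $\Sigma$ of at most $s+r$ points such that

$$\int_{\Theta\setminus\Sigma}\phi_i^2\,dM\le(m+r)^C\exp(-r/c+r^{2/3}),\qquad0\le i<s,\tag{15}$$

where the $\phi_i$ are the orthonormal polynomials of $M$.

Let $\mathcal R(N)$ be the mass of $G$ outside its $N$ heaviest atoms.

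THEOREM 6. *Under* A1–A3, *for every $A>0$ there is a $C$ such that $\mathcal R(m_n+\lceil C\log m_n\rceil)\le m_n^{-A}$ with probability tending to one.*

PROOF. Use (15) with $i=0$ and with $r$ a large multiple of $\log m$, and note that $dM/dG=Su\asymp1$. □

A measure that matches $2m$ moments of $M^*$ needs at least $m$ atoms. The posterior thus uses almost the fewest possible, and this forces the atoms into a rigid pattern. Write $h_n(\theta)=\pi\sqrt{1-\theta^2}/m_n$.

THEOREM 7. *Assume* A1–A4, *and fix $\varepsilon>0$ and a compact interval $I\subset(-1,1)$ of positive length. With probability tending to one, $G$ has atoms $\theta_1<\cdots<\theta_N$ in $I$ such that $G(I\setminus\{\theta_1,\ldots,\theta_N\})<\varepsilon$ and*

$$\Big|\frac{G\{\theta_i\}}{f(\theta_i)h_n(\theta_i)}-1\Big|<\varepsilon\quad\text{for all }i,\qquad\Big|\frac{\theta_{i+1}-\theta_i}{h_n(\theta_i)}-1\Big|<\varepsilon\quad\text{for all but }\varepsilon N\text{ indices }i.$$

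PROOF. Under A4, $F$ is regular in the sense of [24]. The zeros of $P_m$ therefore have the arcsine limit, so $\bar\xi\to0$ and $u$ converges uniformly to some $u_\infty$. Let $K$ be the reproducing kernel of the polynomials of degree less than $s$ in $L_2(u_\infty F)$. For a regular measure on $[-1,1]$ with a continuous positive density near $I$, Lubinsky [15] proves the Christoffel function and sine kernel limits. Here they state that, uniformly for $\theta\in I$ and bounded $x$,

$$K(\theta,\theta)\,u_\infty(\theta)f(\theta)h_n(\theta)\to1,\qquad\frac{K(\theta,\theta+xh_n(\theta))}{K(\theta,\theta)}\to\frac{\sin\pi x}{\pi x}.\tag{16}$$

By (10), uniformly over polynomials $g\ge0$ of degree at most $k$,

$$\int g\,dM=(1+o(1))\int g\,u_\infty\,dF.\tag{17}$$

Put $K_M=\sum_{i<s}\phi_i^2$. Then $1/K_M(\theta)$ is the minimum of $\int g^2dM$ over polynomials of degree less than $s$ with $g(\theta)=1$. Hence $M\{\theta\}K_M(\theta)\le1$, and (17) gives $K_M(\theta)=(1+o(1))K(\theta,\theta)$.

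Take $r$ to be a large multiple of $\log m$ in (15). Since $\int K_M\,dM=s$,

$$\sum_{\theta\in\Sigma}\big(1-M\{\theta\}K_M(\theta)\big)\le r+1.$$

So all but $o(m)$ points of $\Sigma$ satisfy $M\{\theta\}K_M(\theta)\ge1-m^{-1/2}$. Let $\theta_1<\cdots<\theta_N$ be those that lie in $I$. Since $M=SuG$ and $S\to1$, (16) gives the asserted masses. The other points of $\Sigma\cap I$ have mass $O(1/m)$ each, so the remaining mass in $I$ is $o(1)$. By (17), $G\to F$ weakly. It follows that

$$N=(1+o(1))\int_I\frac{d\theta}{h_n(\theta)}.\tag{18}$$

Apply (17) to $g=K(\theta_i,\cdot)^2$, whose integral against $u_\infty F$ is $K(\theta_i,\theta_i)$. The atom at $\theta_i$ alone contributes $(1-o(1))K(\theta_i,\theta_i)$ to $\int g\,dM$. Therefore $M\{\theta_{i+1}\}K(\theta_i,\theta_{i+1})^2=o(K(\theta_i,\theta_i))$. By (16), this forces $\theta_{i+1}-\theta_i\ge(1-o(1))h_n(\theta_i)$ for every $i$. In the metric $d\theta/h_n(\theta)$, every gap is thus at least $1-o(1)$, while by (18) the average gap is at most $1+o(1)$. So all but $o(N)$ gaps are $1+o(1)$. □

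Let $K_n$ be the number of clusters, that is, of distinct values among the latent parameters of $X_1,\ldots,X_n$. Under the prior, $K_n=c\log n+O_P(\sqrt{\log n})$. The next result shows that the lattice is added to this count, with a coefficient that does not depend on the prior.

THEOREM 8. *Under* A1–A4,

$$K_n=c\log n+(1+o_P(1))\frac{\log n}{2\log\log n}.$$

PROOF. We first show that, for any deterministic integers $r\asymp\log n$,

$$\log\mathcal R(s+r)=-r/c+o_P(m).\tag{19}$$

The upper bound follows from (15), because $r^{2/3}=o(m)$.

For the lower bound, let $E$ be the spectral projection of $J$ onto the $s+r$ heaviest atoms of $G$. It has rank $s+r$. Regularity and (17) give $\max_\Theta|\phi_i|\le e^{o(m)}$ for $i<s$. So $\|(I-E)x\|\le\varepsilon_n$ for each of the first $s$ basis vectors $x$, where $\varepsilon_n$ stands for any bound of the form $e^{o_P(m)}\mathcal R(s+r)^{1/2}$.

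The projection $E$ commutes with $J$, and $J_{s,s+1}$ and $\rho$ are bounded below in probability. Applying (5) to $\iota$ and then to $z$ gives the same bound for $x=z$ and $x=\tilde Jz$. Put $Y=3I_s\oplus\tilde J$. By (5), $J-Y$ is a sum of $O(m)$ bounded rank-one operators with ranges spanned by these vectors. Hence $\|(I-E)YE\|\le\varepsilon_n$.

Suppose that $\mathcal R(s+r)\le e^{-r/c-\varepsilon m}$ for a fixed $\varepsilon>0$, and consider $EYE$ on the range of $E$. This range nearly contains the first $s$ basis vectors, so at least $s$ eigenvalues exceed $2$. Let $x_i$ be the unit eigenvector of $Y$ for $t_i$. Since $x_i^\top z=\sqrt{q_i}$,

$$\|Ex_i\|\ge\sqrt{q_i}-\varepsilon_n,\qquad\|(EYE-t_i)Ex_i\|\le\varepsilon_n.$$

Now $\min_{i\le r+1}q_i\ge e^{-r/c-o_P(m)}$. So there is an eigenvalue within $e^{-\varepsilon m/4}$ of each of $t_1,\ldots,t_{r+1}$. With probability tending to one, these points are $r^{-C}$ apart. We have then found $s+r+1$ eigenvalues in dimension $s+r$, which is impossible. This proves (19).

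Given $G$ and the data, the observations are allocated independently, and $X_l$ goes to the atom $\theta$ with probability $G\{\theta\}p(X_l|\theta)/p_G(X_l)$. By Lemma 3 and the uniform law of large numbers for $L_\theta$, these probabilities sum over $l$ to $(1+o_P(1))nG\{\theta\}$, uniformly in $\theta$.

Let $N_\pm=\lfloor c\log n+(1\pm\varepsilon)m\rfloor$. By (19), $n\mathcal R(N_+)\to0$ in probability, so $K_n\le N_+$ with probability tending to one. Also by (19), with probability tending to one each of the $N_-$ heaviest atoms has mass at least

$$\frac{\mathcal R(N_-)-\mathcal R(N_+)}{N_+-N_-}\ge\frac{e^{\delta m}}n.$$

Each of them is then unoccupied with probability at most $\exp(-e^{\delta m}/2)$. So $K_n\ge N_-$ with probability tending to one. □

**4. Inference on the mixture density.** The lattice leaves no first-order trace in linear functionals of $p_G$, because the Gaussian coordinates in Theorem 5 eventually exhaust $L_2(p)$.

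THEOREM 9. *Assume* A1–A3, *and let $\psi\in L_2(p)$. The posterior distribution of*

$$\sqrt n\Big(\int\psi\,p_G-\frac1n\sum_{l=1}^n\psi(X_l)\Big)$$

*converges weakly, in probability, to $N(0,\operatorname{Var}\psi(X_1))$.*

PROOF. We may assume that $\langle\psi,1\rangle=0$. Let $\psi_n$ be the projection of $\psi$ on the span of $e_0,\ldots,e_k$. By Lemma 2, the distance of each $L_\theta$ from this span tends to zero. The $L_\theta$, $\theta\in\Theta$, span a dense subspace, by completeness of the exponential family. So $\|\psi_n-\psi\|\to0$. By Theorem 5,

$$S\sqrt n\int\psi\,p_G=\sqrt n\,\langle\Delta,\psi\rangle=\sum_{i\le k}\langle\psi,e_i\rangle(w_i+Z_i)+O_P(\|\psi-\psi_n\|).$$

The terms in $Z_i$ sum to $n^{-1/2}\sum_l\psi(X_l)+o_P(1)$. The posterior law of the sum of the terms in $w_i$ is within $o_P(1)$ of $N(0,\|\psi_n\|^2)$ in total variation. Since $S\to1$, the result follows. □

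Theorem 9 covers all probabilities $\int_Ap_G$ and, by (6), all moments of $G$. For the density as a whole, the number of Gaussian coordinates determines the error exactly.

THEOREM 10. *Under* A1–A3,

$$\int(\sqrt{p_G}-\sqrt p)^2=(1+o_P(1))\frac{\log n}{2n\log\log n}.$$

PROOF. We first show that $\sum_{i\le k}Z_i^2=k+o_P(k)$. Expand the squares. The terms involving two different observations have mean zero and total variance at most $2(k+1)$. The diagonal terms have total mean between $k$ and $k+1$.

To control the diagonal terms, let $t=\min(\log n,\tau_k^{1/2})$. By Lemma 4, for each $i\le k$ some member of $\mathcal B_n$ has $\|\sqrt n\,\Delta-te_i\|\le C$. By Lemma 3, $e_i$ is then within $o(1)$ in $L_2(p)$ of a function bounded by $o(\sqrt n)$. Hence $n^{-1}\sum_l\{e_i(X_l)-\langle e_i,1\rangle\}^2$ differs from its mean by $o(1)$ in $L_1$, uniformly in $i\le k$. The claim follows.

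Theorem 5 now gives

$$n\|\Delta\|^2=\sum_{i\le k}(w_i+Z_i)^2+O_P(1)=(2+o_P(1))k.$$

We have $p_G/p-1=\{\Delta-(S-1)\}/S$ and $S-1=O_P(n^{-1/2})$. By Lemma 3, the squared Hellinger distance is therefore $(\frac14+o_P(1))\|\Delta\|^2$. Since $k\sim2m_n$, (7) completes the proof. □

**5. Discussion.** The results give a precise form to the contrast between the two scales seen in [25]. On the scale of the data, the DP mixture selects about $\log n/\log\log n$ parameters and estimates them efficiently. On the latent scale, under A4, it represents them by almost the smallest possible quadrature rule. A posterior with many well-separated clusters of substantial size is therefore no evidence of subpopulations, since a smooth population produces just this pattern. The effect resembles the self-regularization of the nonparametric maximum likelihood estimate, for which Polyanskiy and Wu [19] prove an upper bound of order $\log n$ on the number of atoms in sub-Gaussian normal mixtures.

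All the scales here are logarithmic, and we make no claim about numerical accuracy at moderate $n$. Theorem 7 determines the spacing and masses of the lattice, but not its local shift. Theorem 5 determines the law of the tail only up to a bounded factor.

The proofs use compactness of $\Theta$, a fixed precision and a fully known sampling density. They do not cover an untruncated normal base measure, a prior on $c$ or an unknown variance. They also use the diverging ratios $\sigma_j/\sigma_{j+1}$, which confine the passage from data to prior to a bounded number of moments. We do not know whether a lattice forms for rougher sampling densities or for multivariate $\theta$.

## APPENDIX: EXPANSION OF THE SAMPLING DENSITY

We prove Lemma 2, with $\gamma$ specified separately in the two cases below. Let $\psi_j$ be the divided difference of $L_\theta/u(\theta)$ at $\xi_0,\ldots,\xi_j$, so that $L_\theta=u\sum_j\omega_j\psi_j$. The $\psi_j$ are linearly independent, and their span is dense by completeness. Let $(e_j)$ be their Gram–Schmidt basis, and put $\sigma_j=\langle\psi_j,e_j\rangle$. The expansion in Lemma 2 then holds with

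$$v_j=1+\sum_{i>j}\frac{\langle\psi_i,e_j\rangle}{\sigma_j}\,\frac{\omega_i}{\omega_j}.\tag{20}$$

Cauchy's formula on a circle of radius $2+\sqrt j$ gives $\sigma_j\le\|\psi_j\|\le C^{j+1}/\sqrt{j!}$. The function $\psi$ that represents $\omega_j$ in (6) is orthogonal to $\psi_0,\ldots,\psi_{j-1}$ and satisfies $\langle\psi_j,\psi\rangle=1/u(\xi_j)$. This gives $\sigma_j\ge C^{-j-1}/\sqrt{j!}$.

The remaining assertions are unaffected by affine changes of $\theta$, so we work on the natural scale of each model.

*The normal case.* Take unit variance and $\Theta=[-A,A]$. Write $p(x)=(2\pi)^{-1/2}e^{-x^2/2+\chi(x)}$. Then $\chi'(x)=\mathbb E_F(\theta|x)$ is nondecreasing and bounded by $A$. For $\xi,\eta\in\mathbb R^j$ define, by continuity at repeated points,

$$D_j(\xi,\eta)=\frac{\det(\langle L_{\xi_i},L_{\eta_l}\rangle)}{\prod_{i<l}(\xi_l-\xi_i)(\eta_l-\eta_i)}.$$

Write $D_j$ for its value when both arguments are the first $j$ nodes. The Gram determinant formulas give

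$$u(\xi_j)^2\sigma_j^2=\frac{D_{j+1}}{D_j},\qquad\frac{u(\theta)v_j(\theta)}{u(\xi_j)}=\frac{D_{j+1}((\xi_0,\ldots,\xi_{j-1},\theta),(\xi_0,\ldots,\xi_j))}{D_{j+1}}.\tag{21}$$

Andréief's identity, the Harish-Chandra–Itzykson–Zuber formula [12] and Weyl's integration formula [1] give

$$D_j(\xi,\eta)=c_je^{-(|\xi|^2+|\eta|^2)/2}\iint\exp\operatorname{tr}\{(\Xi+Y)X-X^2/2-\chi(X)\}\,dX\,dU.\tag{22}$$

Here $c_j$ is a constant, $X$ is a $j\times j$ Hermitian matrix, $U$ is Haar unitary, $\Xi=\operatorname{diag}\xi$ and $Y=U\operatorname{diag}(\eta)U^*$. Let $\mathbb E$ denote expectation under the normalized integrand, and put $B=Y-\chi'(X)$. Integration by parts in $X_{ii}$ gives

$$\partial_{\xi_i}\log D_j=\mathbb EX_{ii}-\xi_i=\mathbb EB_{ii}.\tag{23}$$

For $\eta\in\Theta^j$, this is bounded by $2A$ for all real $\xi$. By symmetry, $\log D_j$ is Lipschitz in each of its variables on $\Theta^{2j}$, uniformly in $j$. With (21), this proves the last assertion of Lemma 2. By (22), $e^{\theta^2/2}u(\theta)v_j(\theta)$ is the Laplace transform of a positive measure. So (23) also bounds $v_j$ locally in the complex plane.

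Now let $\xi,\eta\in\Theta^j$. Given $Y$, the log density of $X$ relative to a Gaussian unitary ensemble matrix $W$ has gradient $\Xi+B$. Its squared Hilbert–Schmidt norm is at most $9A^2j$. The Gaussian logarithmic Sobolev and transportation inequalities [4] give a coupling with

$$\mathbb E\|X-W\|_{\rm HS}^2\le9A^2j.\tag{24}$$

In particular, each column of $X$ has expected length $O(\sqrt j)$.

Apart from $e^{\operatorname{tr}\Xi X}$, the measure in (22) is invariant under simultaneous conjugation of $X$ and $Y$. Differentiating this invariance gives

$$\mathbb E(B_{ii}-B_{ll})=(\xi_i-\xi_l)\,\mathbb E(B_{il}X_{li}).$$

Average over $l$ and apply the Cauchy–Schwarz inequality. The result is $\mathbb EB_{ii}=j^{-1}\mathbb E\operatorname{tr}B+O(j^{-1/2})$.

The mean eigenvalue density of $W$ is even, and by Mehler's formula it is at most $Cj^{-1/2}$. Let $\bar\chi_j$ be the mean of $\chi'$ under this density. Then $\bar\chi_j\to\bar\chi=\{\chi'(\infty)+\chi'(-\infty)\}/2$. By (24) and the Hoffman–Wielandt inequality, the expected fraction of ordered eigenvalues of $X$ and $W$ that differ by more than $t$ is at most $Ct^{-2}$. Since $\chi'$ is monotone and $\int\{\chi'(x+t)-\chi'(x-t)\}\,dx\le4At$,

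$$|j^{-1}\mathbb E\operatorname{tr}\chi'(X)-\bar\chi_j|\le Ct^{-2}+Ctj^{-1/2}.$$

Taking $t=j^{1/6}$, we conclude that

$$\partial_{\xi_i}\log D_j(\xi,\eta)=\frac1j\sum_l\eta_l-\bar\chi_j+O(j^{-1/3}).\tag{25}$$

Put $\gamma=\bar\xi-\bar\chi$. By (21), (25) and balance, $v_j\to1$ uniformly on $\Theta$. Vitali's theorem extends this to local uniform convergence in the plane.

Finally, fix $\xi\in\Theta^{j-1}$ and put $d(x,y)=D_j((\xi,x),(\xi,y))$. Sylvester's determinant identity gives

$$4A^2D_{j+1}((\xi,A,-A),(\xi,A,-A))\,D_{j-1}(\xi,\xi)=d(A,A)\,d(-A,-A)-d(A,-A)^2.$$

By (25), the right-hand side is $O(j^{-1/3})\,d(A,-A)^2$. By (23), replacing $\pm A$ with the actual nodes costs only bounded factors. Thus $D_{j+1}D_{j-1}/D_j^2=O(j^{-1/3})$, which is the required bound on $\sigma_j^2/\sigma_{j-1}^2$.

*The Poisson case.* Let $\theta$ be the Poisson mean, and let $A$ be the right endpoint of $\Theta$. By A3, $\mu_x=\int\theta^xe^{-\theta}\,dF\asymp A^x(1+x)^{-\beta_0}$. Let $\mathcal L$ be any finite combination of point evaluations and derivatives in $\theta$. Then

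$$\|\mathcal L(L_\theta)\|^2=\sum_x\frac{\mathcal L(\theta^xe^{-\theta})^2}{x!\,\mu_x}.$$

This is the squared norm of the functional $g\mapsto\mathcal L(ge^{-\theta})$ on the space of entire functions $g=\sum g_xz^x$ with squared norm

$$\sum_x|g_x|^2x!\,\mu_x\asymp\int_{\mathbb C}|g(z)|^2e^{-|z|^2/A}(1+|z|^2)^{-\beta_0}\,d^2z.$$

The map $g\mapsto g(\bar\xi+z)e^{-\bar\xi z/A}$ is an isomorphism of this space, uniformly in $\bar\xi\in\Theta$. Put $\gamma=\bar\xi/A-1$ and $s_j^2=(1+j)^{\beta_0}/(j!A^j)$. It follows that

$$\|\mathcal L(L_\theta)\|^2\asymp\sum_js_j^2\,\mathcal L\{(\theta-\bar\xi)^ju\}^2.\tag{26}$$

We may replace $(\theta-\bar\xi)^j$ by $\omega_j$ in (26). Indeed, when either polynomial is expanded in the other basis, the coefficient in degree $j-i$ is the coefficient of $t^i$ in $\prod_{l<j'}\{1-(\xi_l-\bar\xi)t\}^{\pm1}$, for some $j'\le j+1$. By balance, the logarithm of this product is $O(|t|+j|t|^2)$ for small $t$. Cauchy's formula on $|t|=R/\sqrt j$ bounds the coefficient by $C_R(\sqrt j/R)^i$ for large $j$, and bounded $j$ only affects the constant. On the other hand, $s_j/s_{j-i}\le(C/\sqrt j)^i$. For large $R$, both weighted change-of-basis matrices therefore decay geometrically off the diagonal, and so are bounded on $\ell_2$.

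After this replacement, (26) says that $(\psi_j/s_j)$ is a Riesz sequence, with uniform constants. Hence $\sigma_j\asymp s_j$ and $|\langle\psi_i,e_j\rangle|\le Cs_i$. Since $s_{j+1}/s_j\le C(1+j)^{-1/2}$, formula (20) gives $v_j=1+O((1+j)^{-1/2})$ locally uniformly. All the assertions of Lemma 2 follow. □
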